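\documentclass[letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Worst-Case Trade-off between\\ Space and Shifts in Stacking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Items are stored in $s$ stacks of capacity $h$ and are loaded and unloaded at $p$ points. Olsen showed that about $p/2$ spare stacks are enough to avoid shifts online. We determine what happens with less space in the container ship model, where items lifted at a point may be put back in any order at that point. For all $s,h,p$ and every bound $m\le sh$ on the number of items present, we find the worst-case average number of moves per item (one plus the number of shifts) up to absolute constant factors. A deterministic online algorithm attains the bound, and no offline algorithm has a better worst case. For fixed $s$ and $p\le m$, a full stacking area needs $\Theta(\log p)$ moves per item. One spare stack lowers this to $\Theta((\log p)^{2/(s+1)})$ for odd $s$ and to $\Theta((\log p/\log\log p)^{2/s})$ for even $s$, and further space does not change the order. With at least $\log p$ stacks, one of them spare, the number of moves per item is constant. We also show that allowing one shift for every item reduces Olsen's $\lceil p/2\rceil$ colors to $\Theta(\log p)$, and we find the order for every fixed number of shifts.
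\end{abstract}

\section{Introduction}

Containers on a ship are kept in Last In First Out stacks. A container that is lifted and put back before its destination is said to be \emph{shifted} or \emph{restowed}. Shifts are expensive, and so is empty space. A planner can save on one by spending on the other, and we ask what the rate of exchange is.

We consider $s$ stacks of capacity $h$ and $p$ load/unload points. At most $m\le sh$ items are present at the same time, and
$$e=sh-m$$
is the \emph{extra space}. We say that there is a \emph{spare stack} if $e\ge h$. Items that are lifted at a point wait on the quay and may be put back in any order before the ship leaves. This is the model of Avriel et al.~\cite{APSW}, which includes voluntary shifts. A \emph{move} is a placement of an item on a stack, so the number of moves is the number of items plus the number of shifts.

\subsection{Related Work}

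Our starting point is the paper of Olsen~\cite{Olsen}. It splits the items into $\lceil p/2\rceil$ color classes that can be stacked without conflicts, and deduces that an online algorithm avoids shifts if $e\ge(h-1)\lceil p/2\rceil$. It also shows that this condition is nearly necessary. It does not bound the number of shifts when the condition fails. The online algorithms in~\cite{DO,OG} also forbid shifts, and they minimize the number of stacks.

Minimizing shifts offline is polynomial for one stack~\cite{Aslidis} and NP-hard in general~\cite{APS}. Exact and heuristic methods are surveyed in~\cite{Survey}. Worst-case bounds are known for sorting and rearranging a fixed set of items when every move goes directly from stack to stack~\cite{FP,Han}. That model has no quay, and its counting lower bounds do not apply when lifted items can be reordered freely. We know of no earlier tight bounds for the trade-off studied here.

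The closest work in technique concerns shortcuttings of a path. Le et al.~\cite{LMST}, building on Filtser and Le~\cite{FL}, show that for fixed hop-diameter $k\ge2$ the optimal treewidth is $\Theta((\log p)^{2/k})$ for even $k$ and $\Theta((\log p/\log\log p)^{2/(k-1)})$ for odd $k$. A stacking plan gives a shortcutting drawn on $s$ pages of a book. Such graphs have unbounded treewidth already for $s=2$, so the lower bounds of~\cite{LMST} do not carry over. Sec.~\ref{sec:each} adapts their recursions to pages. Our main lower bound is an average over items and uses a different argument. It ends in a binomial recurrence of the kind used by Bentley and Saxe~\cite{BS}. Our algorithms borrow the periodic rearrangement of geometrically growing zones from tape simulations~\cite{PF}, and sorted runs and buffering by rank from priority queues~\cite{BK,Thorup}.

\subsection{Contribution}

Logarithms are binary unless a base is shown, and $\log^+x=\max\{0,\log x\}$. Throughout the paper, let
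$$N=\min\{p,m\},\quad L=\log(N+16),\quad \lambda=\log L,\quad Y=\min\Bigl\{p,\frac{sh}{e+1}\Bigr\},$$
and
$$\beta=\begin{cases}
s\,L^{2/(s+1)} & \text{if $s\le\lambda$ and $s$ is odd,}\\
s\,(L/\lambda)^{2/s} & \text{if $s\le\lambda$ and $s$ is even,}\\
1+\lambda/\log(2s/\lambda) & \text{if $s>\lambda$.}
\end{cases}$$
Note that $\lambda\ge2$ and $Y\ge1$. Our results are as follows.
\begin{itemize}
\item For all $s,h\ge1$, $p\ge2$ and $1\le m\le sh$, the worst-case average number of moves per item is
\begin{equation}\label{eq:main}
\Theta\bigl(\beta+\log_{s+1}Y\bigr),
\end{equation}
with absolute constants. The upper bound is achieved online (Theorem~\ref{thm:upper}), and the lower bound holds offline (Theorem~\ref{thm:lower}). The number of shifts per item has the same order whenever the expression exceeds a sufficiently large constant.
\item The two terms of~(\ref{eq:main}) have different causes. The first is the price of having few stacks, however tall they are. The second is the price of having little space, and it is at most 1 if there is a spare stack. For $p\le m$ and a spare stack, the bounds for $s=1,2,3,4$ are
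$$\log p,\qquad \frac{\log p}{\log\log p},\qquad \sqrt{\log p},\qquad \sqrt{\frac{\log p}{\log\log p}}\enspace.$$
\item For every fixed $r\ge1$, we find the order of the number of colors needed in Olsen's approach if each item may be shifted $r$ times (Theorem~\ref{thm:each}). For $r=1$ it is $\log p$.
\end{itemize}
These are worst-case bounds. We do not claim that the algorithm is close to optimal on each individual instance.

Sec.~\ref{sec:prelim} fixes the model. The algorithm is in Sec.~\ref{sec:alg}, the lower bounds are in Sec.~\ref{sec:lower}, and Sec.~\ref{sec:each} treats guarantees for individual items.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}
An \emph{instance} is a nonempty multiset of intervals $[x,y]$ with integers $0\le x<y\le p-1$. Each interval is an item that is loaded at $x$ and unloaded at $y$. At most $m$ items are present between two consecutive points.

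A \emph{plan} makes one \emph{rearrangement} at each point. It lifts some top segment of each stack, and all items that are due must be among those lifted. It then places the new items and the lifted items that are not due on the stacks, in any way that respects the capacity $h$.
\end{definition}

An online algorithm knows $s,h,m,p$. It learns the intervals of the items loaded at a point when it reaches that point.

If a plan places an item at $u$ and next lifts it at $v$, we call $[u,v]$ an \emph{arc} of the stack that is used. The arcs of an item form its \emph{route}, with one arc for each move. Two arcs $[u,v]$ and $[u',v']$ \emph{overlap} if $u<u'<v<v'$, or the same holds with the arcs exchanged.

\begin{observation}\label{obs}
Two arcs of the same stack do not overlap. A set of distinct, pairwise non-overlapping arcs on $a$ points has fewer than $2a$ members.
\end{observation}

For the first statement, if $u<u'<v<v'$, then the second item would lie above the first at $v$ without being lifted. The second statement holds because the arcs form an outerplanar graph.

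For the algorithms we use a slightly more general setting. A \emph{queue process} starts with no items and consists of \emph{steps}, each of which is a sequence of \emph{operations}. An operation inserts an item with a key, or deletes the present item with the smallest key. Keys are distinct. After seeing a step, the algorithm makes one rearrangement, after which the stacks hold exactly the present items. The \emph{rank} of an item is the number of present items with smaller keys.

An instance with $n$ items is a queue process with $2n$ operations and at most $p$ nonempty steps. The key of an item is its unloading point, with ties broken by order of arrival, and each step has its deletions first.

We often describe several rearrangements within one step. They are carried out as a single one. Its cost is at most the sum of their costs, and also at most the number of slots that they touch.

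\section{An Online Stacking Algorithm}\label{sec:alg}

We answer three questions in turn:
\begin{enumerate}
\item How do we operate an area that may be completely full?
\item How do we operate a few stacks whose capacity is no concern?
\item How do we combine the two methods, given $e$ extra slots?
\end{enumerate}

\subsection{A Full Stacking Area}

\begin{lemma}\label{lem:full}
There is an online algorithm for queue processes with at most $sh$ items present. On a process with at most $T$ steps and at most $W$ operations, its number of moves is
$$O\bigl(W\,(1+\log^+_{s+1}\min\{T,\,shT/W\})\bigr).$$
\end{lemma}

\begin{proof}
Fill the empty slots with dummies whose keys are distinct and larger than all real keys. The real stacks are obtained by leaving out the dummies. Every operation now replaces the smallest or the largest of the $sh$ elements by a new element.

Let $b=\lceil\sqrt s\rceil+1$ and $x_\ell=sb^\ell$, and let $z\ge0$ be least with $4b^z\ge h$. For $0\le\ell\le z$, let $S_\ell$ consist of the top $\min\{h,4b^\ell\}$ slots of every stack. Then $|S_\ell|\le4x_\ell$, with equality for $\ell<z$. For $\ell\ge1$, an \emph{$\ell$-cell} is the part of one stack that lies in $S_\ell\setminus S_{\ell-1}$. A \emph{run} is a sequence of $\ell$-cells in which all keys in each cell are smaller than all keys in the next.

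After every $x_\ell$ operations we \emph{refresh} level $\ell$, treating higher levels first. All levels are also refreshed at the start, which moves only dummies. To refresh level $z$, sort all elements so that the $z$-cells form one run. To refresh a level $\ell<z$, call the $2x_\ell$ smallest and the $2x_\ell$ largest elements \emph{extreme}, and do the following.
\begin{itemize}
\item Lift $S_\ell$ and every $(\ell+1)$-cell that contains an extreme element.
\item Put the extreme elements in $S_\ell$ so that the $\ell$-cells, if any, form one run.
\item Put the other lifted elements in the lifted cells so that these form a new run.
\end{itemize}

We claim that $S_\ell$ always contains the $x_\ell$ smallest and the $x_\ell$ largest elements, for each $\ell<z$. Just after a refresh of level $\ell$, it contains $2x_\ell$ elements that are smaller than everything outside it. Until the next refresh of a level at least $\ell$, only $S_\ell$ is touched, and at most $x_\ell$ of these elements are replaced. The same holds for the largest elements. The claim follows by downward induction on $\ell$, since $2x_\ell\le x_{\ell+1}$ ensures that a refresh of level $\ell$ finds all extreme elements in $S_{\ell+1}$. In particular, each operation is done in $S_0$ and touches at most 4 slots.

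The $(\ell+1)$-cells are always partitioned into at most $b+1$ runs. One stems from the last refresh of level $\ell+1$, and at most $b$ stem from refreshes of level $\ell$ since then. In each run, at most two cells contain both extreme and other elements. A refresh of level $\ell$ therefore touches at most
$$4x_\ell+4x_\ell+2(b+1)\cdot4b^{\ell+1}=O(x_\ell)$$
slots, as $b^2=O(s)$. Level $z$ costs $O(W)$ in total.

Consider a step with $w$ operations. Its refreshes of levels $\ell<z$ with $x_{\ell+1}\le w$ all take place within one set $S_j$ of size at most $4w$. Such refreshes cost $O(W)$ over all steps. Any other level $\ell<z$ is refreshed at most $b$ times in the step. The remaining cost of level $\ell$ is thus $O(\min\{W,Tx_{\ell+1}\})$, and it is zero if $x_\ell>W$. The levels with $x_{\ell+1}\le W/T$ contribute a geometric sum of $O(W)$. The other contributing levels satisfy $W/(bT)<x_\ell\le\min\{W,sh\}$, so there are at most $2+\log_b^+\min\{T,shT/W\}$ of them. Finally, $\log b\ge\frac12\log(s+1)$.
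\end{proof}

\subsection{A Few Tall Stacks}

Let $F(s,T)$ be the infimum of the numbers $f$ with the following property. For every $\bar h$, some online algorithm on $s$ stacks of capacity $\bar h$ makes at most $fn$ moves on every process with $n$ insertions, at most $T$ steps and at most $\bar h$ items present. Lemma~\ref{lem:full} gives $F(1,T)=O(\log T)$ for $T\ge2$.

The next lemma raises the number of steps to a power at a cost that is only additive.

\begin{lemma}\label{lem:boost}
There is an absolute constant $C$ such that, for all integers $s\ge1$, $\tau\ge2$ and $d\ge1$,
\begin{itemize}
\item[(a)] $F(s+2,\tau^d)\le F(s,\tau)+Cd$,
\item[(b)] $F(2,\tau^d)\le\tau+Cd$,
\item[(c)] $F(s+(d+1)^2,\tau^d)\le F(s,\tau)+C$.
\end{itemize}
\end{lemma}

\begin{proof}
Let the process have $n$ insertions and $W\le2n$ operations. We first describe a scheme that is common to the three parts.

The operations are divided into phases $\phi=0,1,\ldots$. In phase $\phi$ we let $x_j=2^\phi\tau^j$ for $0\le j\le d$, and the phase lasts $x_d$ operations. Fewer than $2x_d$ items are present during the phase. If $x_0$ divides $t$, then the $t$-th operation of the phase is followed by a \emph{tick}. The \emph{order} of the tick is the largest $j\le d$ such that $x_j$ divides $t$.

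An item inserted with rank less than $x_0$ is \emph{direct}. Any other item starts out \emph{waiting}. Its \emph{class} is the largest $j\le d-1$ such that its rank at insertion is at least $x_j$. We run inner queue processes $Q_0,\ldots,Q_{d-1}$. A tick of order $j$ does the following.
\begin{itemize}
\item It \emph{releases} the waiting items of classes below $j$ and all items of $Q_0,\ldots,Q_{j-1}$. These queues are restarted from empty.
\item If $j<d$, it makes one step of $Q_j$. The step inserts the waiting items of class $j$. It then deletes and releases those items of $Q_j$ whose rank among all present items is less than $x_j$.
\end{itemize}

An unreleased item of class $j$ has rank at least $x_j$ at insertion and after every tick of order at least $j$. These ticks are $x_j$ operations apart, so the item is released before the main process deletes it.

Every item released at a tick of order $j$ has rank less than $2x_j$. This is clear if $j=d$ or if the item has class $j$. Otherwise it has class $i<j<d$. It was then inserted with rank less than $x_{i+1}$, at most $x_{i+1}\le x_j$ operations ago.

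Each $Q_j$ makes fewer than $\tau$ steps between restarts, and $Q_0,\ldots,Q_{j-1}$ are empty when it makes a step. In (a) and (c), the inner queues can therefore share $s$ stacks, with each queue on top of the next. Every item enters an inner queue at most once, so these queues cost at most $F(s,\tau)n$ moves in total.

Direct and released items are kept in \emph{sorted} stacks, which have their smallest key on top. Deleting such an item costs no move. To \emph{merge} items into a sorted stack, we lift the items with keys below the largest new key and put everything back in order. Direct items stay on the quay until the end of their step and are then merged into one designated sorted stack. In a step with $w\ge1$ operations this costs at most $(x_0-1)+2w$ moves. There are at most $\tau^d$ steps, and $\tau^d(x_0-1)$ is the number of operations in the earlier phases. Direct items thus cost at most $3W$ moves. It remains to store the waiting and the released items.

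(a) Released items are merged into the designated stack, at a cost of at most $2x_j$ for a tick of order $j$. Waiting items are pushed on one further stack. At a tick of order $j$ we lift the items of this stack that arrived during the last $x_j$ operations. They include all waiting items of class at most $j$. Those that are still waiting are put back in the same order. The tick costs at most $3x_j$, so the ticks of each order cost $O(W)$ in total.

(b) We proceed as in (a), but keep the inner queues on the waiting stack. At a tick of order $j<d$ we also lift all of $Q_j$, and we place its new contents on top. To see that this is possible, consider the stack as it was $x_j$ operations earlier. At that time $Q_j$ was empty or on top. The ticks since then had lower order and lifted only items that arrived later. Hence the items that we lift form a top segment. An item is placed fewer than $\tau$ times as a member of an inner queue.

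(c) Waiting items use one stack for each class and cost one move each. At the end of a phase, all stored items are moved to the designated stack, at a cost below $2x_d$. For each order $j<d$ we use a sorted \emph{main} stack and $d$ sorted \emph{auxiliary} stacks. This makes $d+1+d(d+1)=(d+1)^2$ stacks besides those of the inner queues.

The auxiliary stacks are \emph{open} at the start of a phase. The items released at a tick of order $j$ are merged into the first open auxiliary stack for $j$. That stack is closed once it has received at least $x_j/d$ items. The cost of the tick is at most the number of released items plus $x_j/d$. The terms $x_j/d$ sum to at most $W$ over all ticks of all orders.

When all $d$ auxiliary stacks are closed, we merge their contents into the main stack and reopen them. They have received at least $x_j$ items since they were opened. Let $y$ be the item in them with the largest key. Every item of the main stack with a smaller key was already there when $y$ was released, so there are fewer than $2x_j$ such items. The merge therefore costs at most three moves per item received.
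\end{proof}

\begin{lemma}\label{lem:tall}
$F(s,N+1)=O(\beta)$.
\end{lemma}

\begin{proof}
It suffices to handle $2^L$ steps.

Let $s=2\sigma-1\le\lambda$ and $d=\lceil L^{1/\sigma}\rceil$. Start from $F(1,2^d)=O(d)$ and apply Lemma~\ref{lem:boost}(a) $\sigma-1$ times. This gives $F(s,2^{d^\sigma})=O(\sigma d)=O(\beta)$.

Let $s=2\sigma\le\lambda$ and $d=\lceil4(L/\lambda)^{1/\sigma}\rceil$. Start from part (b) with $\tau=d$ and apply part (a) $\sigma-1$ times. This gives $F(s,d^{d^\sigma})=O(\sigma d)=O(\beta)$. We have $\log d\ge(\lambda-\log\lambda)/\sigma\ge\lambda/(4\sigma)$, and so $d^\sigma\log d\ge4^\sigma L/(4\sigma)\ge L$.

If $\lambda<s\le100\lambda$, use only $s'$ stacks, where $s'$ is the largest odd number that is at most $\lambda$. Since $s'+1\ge\lambda/2$, the first case gives $O(\lambda)=O(\beta)$.

If $s>100\lambda$, let $d=\lfloor\frac12\sqrt{s/\lambda}\rfloor\ge5$ and $k=\lceil\lambda/\log d\rceil\le\lambda$. Start from $F(1,2)=O(1)$ and apply part (c) $k$ times. This uses $1+k(d+1)^2\le s$ stacks and handles $2^{d^k}\ge2^L$ steps at cost $O(k)=O(\beta)$.
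\end{proof}

\subsection{Using the Extra Space}

\begin{theorem}\label{thm:upper}
For all $s,h\ge1$, $p\ge2$ and $1\le m\le sh$, there is a deterministic online algorithm that makes $O(n(\beta+\log_{s+1}Y))$ moves on every instance with $n$ items.
\end{theorem}

\begin{proof}
Let $g=\lfloor e/s\rfloor$. If $g\le1$, apply Lemma~\ref{lem:full} with $W=2n$ and $T=\min\{p,2n\}$. Here $e+1\le2s$, so $\min\{p,sh\}\le2sY$, and the bound follows.

Now let $g\ge2$, $h'=h-g=\lceil m/s\rceil$ and $E=\min\{\lfloor g/2\rfloor,m\}$. Each stack holds at most $h'$ \emph{cold} items, with at most $g$ \emph{hot} items on top of them. A point is a \emph{checkpoint} if the number of operations since the previous checkpoint (or the start), including those at the point itself, exceeds $E$. The number $T$ of checkpoints is at most $\min\{p,2n/E\}$.

At a checkpoint we lift all hot items. Among the items present after unloading and loading, the $E$ with the smallest keys become hot (all of them, if there are fewer), and the others become cold. Items that arrive at other points are hot. A cold item has rank at least $E$ after a checkpoint, so it does not leave before the next one.

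From one checkpoint until the next, the hot items form a queue process with at most $\min\{p,E+1\}\le N+1$ nonempty steps and at most $2E\le g$ items present. The same holds before the first checkpoint. We serve each of these processes by Lemma~\ref{lem:tall} with $\bar h=g$. Together they have at most $n+ET\le3n$ insertions, so they cost $O(n\beta)$.

The cold items that leave or become hot at a checkpoint are those with the smallest keys. The cold items therefore form a queue process with $T$ steps and at most $m\le sh'$ items present. An item that it inserts has either arrived since the previous checkpoint or was made hot at that checkpoint. Hence it has at most $3n$ insertions and $6n$ operations. By Lemma~\ref{lem:full} and $T\le2n/E$, it costs
$$O\bigl(n(1+\log^+_{s+1}\min\{p,sh'/E\})\bigr).$$
If $E=m$, then $sh'/E\le s$. Otherwise $E\ge(g+1)/4\ge(e+1)/(4s)$. In both cases $\min\{p,sh'/E\}\le4sY$.
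\end{proof}

\section{Matching Lower Bounds}\label{sec:lower}

Let $\mu$ be the supremum, over all instances, of the minimum number of moves divided by the number of items. We have $1\le\mu<\infty$ by Theorem~\ref{thm:upper}.

\subsection{The Price of Few Stacks}

The hard instance has items of many different lengths that start and end at almost every point. The idea is that a long arc prevents its stack from carrying shorter arcs across the same scales. Skipping a range of scales on both sides of a point thus ties up two stacks.

\begin{lemma}\label{lem:binom}
Let $K=\lceil16\mu\rceil$. Then
\begin{equation}\label{eq:odd}
L\le5\log(48s)\binom{K+\lfloor s/2\rfloor+1}{K},
\end{equation}
and if $s$ is even, then also
\begin{equation}\label{eq:even}
L\le9\log(48sK)\binom{K+s/2}{K}.
\end{equation}
\end{lemma}

\begin{proof}
Let $B=48s$ for~(\ref{eq:odd}) and $B=48sK$ for~(\ref{eq:even}), and let $H=\lfloor\log N/(2\log B)\rfloor$. We have $L\le\log N+5\le\log N+\log B$, so both bounds are immediate if $H\le1$. Assume that $H\ge2$.

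\emph{The instance.} We use the points $0,\ldots,P-1$, where $P=B^H$. An \emph{$\ell$-block} is a set of the form $\{aB^\ell,\ldots,(a+1)B^\ell-1\}$, and $D_\ell(x)$ is the $\ell$-block that contains $x$. There is an item $[x,x+B^\ell]$ whenever $1\le\ell\le H-1$ and both ends lie in the same $(\ell+1)$-block. Let $\Pi=P(H-1)$ be the number of pairs $(x,\ell)$ with $1\le\ell\le H-1$. There are at most $\Pi\le P^2\le N\le m$ items. Fix a plan with at most $\mu\Pi$ moves.

\emph{Good pairs.} A pair $(x,\ell)$ is \emph{good} if it satisfies the conditions below. The third condition is imposed only for~(\ref{eq:even}).
\begin{itemize}
\item[(G1)] The items $[x-B^\ell,x]$ and $[x,x+B^\ell]$ both exist, and they have at most $K$ moves together.
\item[(G2)] For each stack, all of its arcs with one end in $D_{\ell-1}(x)$ and the other end outside $D_\ell(x)$ have that other end in the same $\ell$-block.
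\item[(G3)] Some stack has no arc with one end in $D_{\ell-1}(x)$ and the other end outside $D_{\ell+1}(x)$.
\end{itemize}
We show that at least half of the pairs are good.

Both items in (G1) exist unless $D_\ell(x)$ is the first or last $\ell$-block of $D_{\ell+1}(x)$. This excludes a fraction $2/B$ of the pairs. Each item belongs to two pairs, so by Markov's inequality the bound on moves excludes a further fraction of at most $1/8$.

For (G2), fix $\ell$ and a stack, and contract each $\ell$-block to a vertex. The arcs between different blocks still do not overlap. They give a simple graph with average degree below 4, by Observation~\ref{obs}. Let $D$ be a block of degree $\delta\ge1$. List its left neighbors from nearest to farthest, followed by its right neighbors from farthest to nearest. Since arcs do not overlap, the ends in $D$ of the arcs to one neighbor are all at or before the ends in $D$ of the arcs to any later neighbor. So at most $\delta-1$ of the $(\ell-1)$-blocks in $D$ contain ends of arcs to two different neighbors. Summing over the stacks, (G2) excludes a fraction of at most $4s/B$. Note that $2/B+4s/B\le1/8$.

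Suppose that both items in (G1) exist but (G3) fails, and let $D=D_{\ell-1}(x)$. Every stack has an arc from $D$ to the outside of $D_{\ell+1}(x)$. Therefore no arc inside $D_{\ell+1}(x)$ starts before $D$ and ends after $D$. There are $(B-1)|D|$ items of length $B^\ell$ that start before $D$ and end after it, and they all lie inside $D_{\ell+1}(x)$. Each of them must have a move at a point of $D$. These moves are distinct for different choices of $\ell$ and $D$, and each choice accounts for $|D|$ pairs. So (G3) excludes a further fraction of at most $\mu/(B-1)\le1/8$.

We can now fix a point $x$ and levels $\ell_1<\cdots<\ell_\nu$, with $\nu\ge(H-1)/2$, such that all pairs $(x,\ell_j)$ are good.

\emph{Zones.} The \emph{zone} of a point $y$ is the number of indices $j$ with $y\notin D_{\ell_j}(x)$. The point $x$ has zone 0, zones do not decrease as we move away from $x$, and the points $x\pm B^{\ell_j}$ have zone $j$. By (G1), each zone $j\ge1$ has two routes of at most $K$ arcs in total that join it to $x$, one on each side of $x$. Zone 0 has two empty routes. From now on we consider only the arcs of these routes, directed away from $x$.

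A point of zone at most $i$ lies in $D_{\ell_{i+1}}(x)\subseteq D_{\ell_{i+2}-1}(x)$. Condition (G2) for $\ell_{i+2}$ thus gives the following.
\begin{quote}
$(*)$ If two arcs of one stack both start in zones at most $i$ and end in zones at least $i+2$, then they end in the same zone and on the same side of $x$.
\end{quote}

\emph{Counting the zones.} A \emph{window} is an interval $[i,i']$ of zones. It has \emph{budget} $k$ if, for every zone in the window, the two routes of that zone have at most $k$ arcs in total that end in zones above $i$. A stack is \emph{blocked} for the window if it has an arc from a zone at most $i$ to a zone above $i'$. A blocked stack is also blocked for every smaller window inside $[i,i']$.

Let $Z(u,k)$ be the largest number of zones in a window with budget $k$ and at most $u$ unblocked stacks. We set $Z(u,k)=1$ if there is no such window, in particular if $u<0$. Clearly $Z(u,0)=1$. We claim that, for $u\ge0$ and $k\ge1$,
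\begin{equation}\label{eq:rec}
Z(u,k)\le Z(u,k-1)+Z(u-2,k).
\end{equation}

Take such a window with $i'>i$. Each route of a zone in $(i,i']$ has exactly one arc that starts in a zone at most $i$ and ends in a zone above $i$. Among these arcs, choose one on each side of $x$ that ends in the highest possible zone. Let $j\in(i,i']$ be the lower of the two zones in which the chosen arcs end.

On the side that attains $j$, every route of a zone in $[j,i']$ has an arc that ends in $(i,j]$. So the window $[j,i']$ has budget $k-1$, and it has at most $Z(u,k-1)$ zones.

The window $[i,j-1]$ has budget $k$. If $j=i+1$, it has just one zone. If $j\ge i+2$, then $(*)$ shows that the two chosen arcs belong to different stacks. It also shows that neither stack is blocked for $[i,i']$. Both stacks are blocked for $[i,j-1]$, which therefore has at most $Z(u-2,k)$ zones. This proves~(\ref{eq:rec}).

By Pascal's rule, $Z(s,K)\le\binom{K+\lfloor s/2\rfloor+1}{K}$. The window $[0,\nu]$ has budget $K$, so
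$$Z(s,K)\ge\nu+1\ge\frac{H+1}{2}>\frac{\log N}{4\log B}\enspace.$$
Together with $L\le\log N+\log B$, this gives~(\ref{eq:odd}).

Now impose (G3). Suppose that all stacks are blocked for a window with $i'\ge i+2$. Then every stack has an arc from $D_{\ell_{i+2}-1}(x)$ to the outside of $D_{\ell_{i+3}}(x)\supseteq D_{\ell_{i+2}+1}(x)$. This contradicts (G3) for $\ell_{i+2}$. Hence $Z(0,k)\le2$. For even $s$, (\ref{eq:rec}) now gives $Z(s,K)\le2\binom{K+s/2}{K}$, and~(\ref{eq:even}) follows.
\end{proof}

\begin{lemma}\label{lem:few}
$\mu=\Omega(\beta)$.
\end{lemma}

\begin{proof}
It suffices to show that $K=\Omega(\beta)$. We use the estimate $\binom{a+b}{a}\le(3(1+b/a))^a$. The binomial coefficient in~(\ref{eq:odd}) is at least $s/2$, so $L$ is at most a constant times its square. Taking logarithms gives
\begin{equation}\label{eq:lam}
\lambda=O\bigl(K\log(2+s/K)\bigr).
\end{equation}

Let $s>\lambda$ and $y=\lambda/K$. By~(\ref{eq:lam}), $y=O(\log(2+y)+\log(s/\lambda))$, and so $y=O(\log(2s/\lambda))$. Since $K\ge1$, this gives $K=\Omega(\beta)$.

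Let $s\le\lambda$. By~(\ref{eq:lam}), $s/K=O(\log(2+s/K))$, and so $K=\Omega(s)$. For $\sigma=\lceil s/2\rceil$ it follows that $\binom{K+\sigma}{K}^{1/\sigma}=O(K/s)$. If $s$ is odd, the $\sigma$-th root of~(\ref{eq:odd}) gives $L^{1/\sigma}=O(K/s)$, as required. If $s$ is even, we may assume that $K\le L$, because $\beta\le L$. Then $\log(48sK)=O(\lambda)$, and~(\ref{eq:even}) gives $(L/\lambda)^{1/\sigma}=O(K/s)$.
\end{proof}

\subsection{The Price of Little Space}

\begin{lemma}\label{lem:space}
$\mu=\Omega(\log_{s+1}Y)$.
\end{lemma}

\begin{proof}
Let $q=\lfloor\min\{p/4,\,m/(e+1)\}\rfloor$. Then $Y<4(q+1)$, so we may assume that $q\ge3$. Let $w=\lfloor m/q\rfloor$, which exceeds $e$. For every integer $t$ with $-q<t<3q$, take $w$ items with interval $[t,t+q]\cap[0,3q]$. Add $m-wq<q$ items with interval $[0,3q]$. There are at most $5qw$ items, and exactly $m$ of them are present in each of the $3q$ gaps between consecutive points.

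Fix a plan with $c_t$ moves at point $t$, and let $b=2s$. An item is \emph{$i$-light} as long as all its moves so far were made at points with $c_t\le wb^i$. Each stack has at most $e<w$ empty slots, so an item placed at $t$ lies within the top $c_t+w$ slots of its stack. In each gap there are therefore at most $2swb^i=wb^{i+1}$ items that are $i$-light.

Let $I=\lfloor\log_b(q/3)\rfloor$ and $0\le i<I$. The $2qw$ items loaded at the points $1,\ldots,2q$ each stay for $q$ gaps. At most $3q\cdot wb^{i+1}/q\le qw$ of them can be $i$-light throughout their stay. So, summed over $i$, there are at least $Iqw$ occasions at points $t\ge1$ on which an item ceases to be $i$-light.

At a point $t\ge1$, no item ceases to be $i$-light unless $wb^i<c_t$. In that case at most $\min\{c_t,\,wb^{i+1}+w\}$ items do. Use the first bound for the largest such $i$ and the second bound for the others. The sum over $i$ is then at most $5c_t$. The plan thus makes at least $Iqw/5$ moves, and $\mu\ge I/25$. Together with $\mu\ge1$, this proves the lemma.
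\end{proof}

Lemmas~\ref{lem:few} and~\ref{lem:space} give the lower bound in~(\ref{eq:main}).

\begin{theorem}\label{thm:lower}
For all $s,h\ge1$, $p\ge2$ and $1\le m\le sh$, there is an instance on which every plan makes $\Omega(\beta+\log_{s+1}Y)$ moves per item on average.
\end{theorem}

\section{A Few Shifts for Every Item}\label{sec:each}

The bounds above are averages over the items. Olsen's coloring method extends to a guarantee for each item. A \emph{$k$-routing} is a set of colored arcs such that arcs of the same color do not overlap, and every two points $x<y$ are joined by an increasing path of at most $k$ arcs. Let $\chi_r(p)$ be the minimum number of colors in an $(r+1)$-routing on $p$ points. Olsen~\cite{Olsen} proves that $\chi_0(p)=\lceil p/2\rceil$ for $p\ne3$.

\begin{theorem}\label{thm:each}
If $e\ge(h-1)(\chi_r(p)-1)$, then there is an online algorithm that shifts no item more than $r$ times. If $s<\chi_r(p)$ and $m\ge p^2$, then no algorithm achieves this on all instances, however large $h$ is. For fixed $r\ge1$ and $p\to\infty$,
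$$\chi_r(p)=\begin{cases}
\Theta\bigl((\log p)^{2/(r+1)}\bigr)&\text{if $r$ is odd,}\\
\Theta\bigl((\log p/\log\log p)^{2/r}\bigr)&\text{if $r$ is even.}
\end{cases}$$
\end{theorem}

\begin{proof}
Send each item along a shortest path of an optimal routing. As in~\cite{Olsen}, the items whose current arcs have the same color behave as one tall stack, which we cut into pieces of height $h$. Each color has at most one partially filled piece. The number of stacks in use is at most $(m+(h-1)\chi_r(p))/h<s+1$, which proves the first statement. For the second, take one item for every interval. By Observation~\ref{obs}, a plan with at most $r$ shifts for every item gives an $(r+1)$-routing with $s$ colors.

For the last statement we adapt the recursions of~\cite{LMST}. Let $P(c,k)$ be the largest number of points that admit a $k$-routing with $c$ colors, and let $\Lambda=P-1$. Arcs of length one overlap nothing and can take any color. For $c=0$ we allow only these arcs, so $P(0,k)=k+1$. A routing remains a routing if we restrict it to consecutive points or contract groups of consecutive points.

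By Olsen's result, $2c\le P(c,1)\le2c+1$ for $c\ge1$. Next, $\log P(c,2)=\Theta(c)$, by the classical halving argument~\cite{AS}. Indeed, $\Lambda(c,2)\ge2\Lambda(c-1,2)$, since one color can join every point to the midpoint. Conversely, in a 2-routing on $2^j$ points, one of the two halves has an arc to the other half from each of its points. By induction there are at least $j2^{j-1}$ arcs, so $j<4c$ by Observation~\ref{obs}.

For $k\ge3$ and $c\ge2$ we have
\begin{equation}\label{eq:up}
\Lambda(c,k)\ge\Lambda(c-2,k)\,\Lambda(c,k-2).
\end{equation}
To see this, take $\Lambda(c,k-2)$ consecutive intervals of length $\Lambda(c-2,k)$. Put a $(k-2)$-routing on their endpoints, and put a $k$-routing with $c-2$ colors inside each interval. The two colors that are left in an interval join all its points to its left end and to its right end, respectively.

For $k\ge3$ and $c\ge1$ we also have
\begin{equation}\label{eq:down}
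P(c,k)<\bigl(cP(c-1,k)+1\bigr)\bigl(P(c,k-2)+1\bigr).
\end{equation}
Suppose not, and take $P(c,k-2)+1$ consecutive groups of $cP(c-1,k)+1$ points. Call a point \emph{exposed} if it has an arc to a point outside its group. If every group has an unexposed point, then paths between these points begin and end with arcs inside groups. Contracting the groups gives a $(k-2)$-routing on too many points. So in some group every point is exposed, and more than $P(c-1,k)$ of them are exposed by the same color. No arc of this color inside the group has one of these chosen points in its interior. Restrict to the group, and contract each point into the last chosen point at or before it, or into the first chosen point if there is none. The arcs of that color now have length at most one, so the color can be dropped. This is again a contradiction.

For fixed $k\ge3$ and large $c$, iterating~(\ref{eq:up}) and~(\ref{eq:down}) over the number of colors gives
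$$\log\Lambda(c,k)\ge\tfrac c4\log\Lambda(\lceil c/2\rceil,k-2),\qquad
\log P(c,k)=O\bigl(c\,(\log P(c,k-2)+\log c)\bigr).$$
By induction on $\rho\ge1$, we get $\log P(c,2\rho)=\Theta(c^\rho)$ and $\log P(c,2\rho+1)=\Theta(c^\rho\log c)$. Solving for $c$ with $k=r+1$ completes the proof.
\end{proof}

\section{Conclusion}

We have determined, up to constant factors, the worst-case number of moves per item in the container ship model for all dimensions of the stacking area, all numbers of points and all amounts of extra space. Avoiding shifts altogether can take about $p/2$ spare stacks. If shifts are allowed, then one spare stack already gives the best order that is possible with $s$ stacks, and $\log p$ stacks bring the cost down to a constant per item. Knowing the future improves the worst case by at most a constant factor.

Three questions remain. The first is to find the order of the number of shifts when it is below one per item. The second is how well an online algorithm can compete with the optimum of each individual instance. The third is to find the corresponding trade-off in a yard without a quay, where every shifted item must go directly to another stack.

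\end{document}
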